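# Redundant Parameters, Rolling Lines and Gibbs Sampling for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a flat prior, redundant columns in the design matrix of a generalized linear model (GLM) change the Gibbs sampler but not the embedded posterior of the estimable parameters. Assuming this posterior is proper and the rank is at least two, we ask what becomes of the single-site, fixed-order sampler as more such columns are added. For Gaussian, logit, probit and Poisson log-linear models, when the columns fill in a smooth curve, a sweep becomes deterministic in all dimensions but one. Let $q$ be the sum of squared angles between successive columns. The relaxation time is at least of order $1/q$ for Gaussian models, and for the other three models in rank two. Our main result is that every logistic regression of rank three or more admits parameterizations with $q$ arbitrarily small for which one sweep, started anywhere in a given bounded set, is arbitrarily close to an exact draw. Under a normal approximation the same sweep is arbitrarily far from exact. The proof gives no bound on the number of columns required.

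KEY WORDS AND PHRASES: Embedded posterior; Gaussian approximation; Holonomy; Over-parameterization; Products of projections.

## 1 Introduction

A GLM whose design matrix is not of full rank has an improper posterior under a flat prior. Gelfand and Sahu (1999) show that the estimable parameters may still have a proper embedded posterior, and that the Gibbs sampler can be used to explore it. For certain Gaussian designs the redundant sampler produces an exact draw in one sweep. Appealing to the Gaussian approximation of Sahu and Roberts (1999), and to a logistic example, they suggest that other GLMs behave similarly. Unidentified parameters are also introduced on purpose to accelerate sampling (Liu and Wu, 1999; Meng and van Dyk, 1999).

There is no limit to the number of redundant columns one can add without altering the model. What happens to the sampler if we keep adding them, and does the Gaussian theory continue to describe it? We study this for a flat prior, a proper embedded posterior, and updates of one coefficient at a time in a fixed order.

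The interesting case arises when successive columns are nearly collinear. Under a smoothness condition met by the usual models, the randomness in the updates then averages out, and the line along which the sampler moves rolls about its conditional mean. In Gaussian models this motion is a rigid rotation, and in rank two it conserves a quantile. Convergence is slow in both cases. In a logistic regression of rank three or more, rolling can instead stir the parameter space so strongly that a vanishing amount of randomness suffices to forget any starting point in a given bounded set. So for logistic regression there is a sharp division between rank two and higher ranks, which the Gaussian approximation does not detect.

The closest earlier work we know is that of Qin, Höllmer and Krauth (2022). They rotate the direction of a sampler slowly for one planar target, a hard-disk dipole, and describe the resulting drift and diffusion. That slowly varying projections drag a vector along with little loss is a form of the quantum Zeno effect (Aharonov and Vardi, 1980). It underlies the slow planar examples of Recht and Ré (2012) and Gaitonde and Mossel (2024). The conserved quantile is a weighted version of Dupin's (1822) theorem on floating bodies. The principle that stirring accelerates diffusion unless some function resists being stirred comes from Constantin *et al.* (2008). To our knowledge, the limit for general targets and the result for logistic regression are new.

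Section 2 describes the chain and bounds the harm that redundancy can do. Section 3 derives the rolling limit. Section 4 treats Gaussian models and rank two. Section 5 proves the main result and gives an example, and Section 6 summarizes.

## 2 The Embedded Chain

Consider a GLM with known dispersion and linear predictor $\eta=X\beta$, where $X$ is $n\times p$, has rank $r\ge2$ and has no zero column. Fix an $n\times r$ matrix $W$ with the same column space, and write $X=WA$ and $\delta=A\beta$. Under a flat prior on $\beta$, the embedded posterior is $f(\delta)\propto L(W\delta;y)$, which we always assume proper. We choose $W$ so that $f$ has identity covariance matrix whenever angles are measured.

A *parameterization* of the model is an ordered list $a_1,\dots,a_p$ of nonzero vectors spanning $\mathbb R^r$, the columns of $A$. All parameterizations share the same $f$. Updating $\beta_j$ replaces $\delta$ by $\delta+ta_j$, where $t$ has density proportional to $f(\delta+ta_j)$. Hence $\delta$ is itself a Markov chain, and only the directions of the columns matter.

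Let $P_a$ denote conditional expectation under $f$ given the line through $\delta$ parallel to $a$. This is an orthogonal projection in $L^2(f)$; see Amit (1991). A sweep takes the density $gf$ to $(Sg)f$, where
$$S=P_{a_p}\cdots P_{a_1}.$$
Norms of functions are those of $L^2(f)$, and operator norms are taken over functions of mean zero. The *relaxation time* is $T=\min\{k\ge1:\|S^k\|\le1/2\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The classical remedy for redundancy is to set $p-r$ coefficients to zero, leaving $r$ independent columns. Let $S_0$ be the sweep over these columns, in their original order.

**Theorem 1** *For every proper $f$ and every such choice of constraints,*
$$1-\|S\|^2\ \ge\ \frac{1-\|S_0\|^2}{p-r+1}. \tag{1}$$
*The divisor cannot be reduced for any $p\ge r\ge2$.*

Gaitonde and Mossel (2024, Theorem 1.4) and Kwon, Jones and Qin (2026, Lemma 3.5) give bounds of this kind for scans with repeated updates. Their right-hand sides are of order $(1-\|S_0\|)^2/(p-r+1)$, and (1) removes the square.

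**Proof:** Let $g_0=g$ have mean zero, and put $g_j=P_{a_j}g_{j-1}$ and $d_j=g_{j-1}-g_j$. Then $\|g\|^2-\|Sg\|^2=\sum_j\|d_j\|^2$. Let $\mathcal J$ index the retained columns. Given a function $u$, apply to it in turn the retained projections with index greater than $j$, and let $\Lambda_ju$ be the list of decrements, indexed by $\mathcal J$ and padded with zeros. The map $\Lambda_j$ is linear, and $\|\Lambda_ju\|\le\|u\|$ in the root sum of squares norm.

The full sweep is the constrained sweep with $-d_j$ added at each omitted index. Therefore $(d_i)_{i\in\mathcal J}=\Lambda_0g-\sum_{j\notin\mathcal J}\Lambda_jd_j$, and
$$\|\Lambda_0g\|\le\Big(\sum_{i\in\mathcal J}\|d_i\|^2\Big)^{1/2}+\sum_{j\notin\mathcal J}\|d_j\|\le\Big\{(p-r+1)\sum_j\|d_j\|^2\Big\}^{1/2}.$$
Since $\|\Lambda_0g\|^2=\|g\|^2-\|S_0g\|^2$, this gives (1).

For sharpness, let $f$ be standard normal and $k=p-r+1$. Place $k+1$ columns in a plane at successive angles $\theta/k$, follow them by an orthonormal basis of the orthogonal complement, and omit the $k-1$ intermediate columns. Then $\|S_0\|=\cos\theta$, while a linear function gives $\|S\|\ge\cos^k(\theta/k)$. Let $\theta\to0$. □

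## 3 Finely Graded Parameterizations

From now on we assume the following regularity condition.

(R) *The density $f$ is positive and infinitely differentiable, and $f$ and each of its derivatives decay faster than any power of $|\delta|$.*

This holds for Gaussian, logit, probit and Poisson log-linear models. In each of them $f$ is proper and log-concave, so it decays exponentially, and each derivative is bounded by a multiple of $f^{1/2}$.

### 3.1 Rolling Lines

For a unit vector $a$, write a line parallel to $a$ as $\{z+ta\}$ with $z\perp a$, and let $\nu_a$ be the distribution of $z$ under $f$. Let $m(z,a)$ be the conditional mean of $t$. We call $z+ma$ the *centroid* of the line.

Let $a(s)$, $0\le s\le1$, be a smooth path of unit vectors. A moving line with direction $a(s)$ *rolls* if the point currently at its centroid has velocity parallel to the line. This definition is unaffected by linear changes of coordinates. Explicitly,
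$$\dot z=-m(z,a)\,\dot a-(z^T\dot a)\,a. \tag{2}$$

**Lemma 1** *Under (R), equation (2) is solvable on $[0,1]$ for an open set $O$ of initial lines with $\nu_{a(0)}(O)=1$. The map $\gamma$ from the initial line to the final line carries $\nu_{a(0)}$ to $\nu_{a(1)}$.*

**Proof:** Let $g$ be smooth, with compact support in the open set of lines for which (2) is solvable on $[0,\sigma]$. For $s\le\sigma$, let $G_s(\delta)$ be the value of $g$ at the initial line that passes through $\delta$ at time $s$, or zero if there is none. This is a smooth compactly supported function of $s$ and $z=\delta-aa^T\delta$, so
$$|\partial_s^kG_s(\delta)|\le C(1+|\delta|)^k,\qquad k=1,2. \tag{3}$$

Differentiating $a^T\nabla G_s=0$ gives $a^T\nabla\dot G_s=-\dot a^T\nabla G_s$, which is constant on each line parallel to $a(s)$. Thus $\dot G_s$ is affine on each such line, and its conditional mean is its value at the centroid. That value is zero, because $G_s$ is constant along a rolling line and the velocity at the centroid is parallel to $a$. Hence
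$$P_{a(s)}\dot G_s=0. \tag{4}$$

It follows that the mean of $G_s$ is constant, so rolling preserves probability wherever it is defined. The expected distance travelled by $z$ before any explosion is then at most
$$\int_0^1|\dot a|\int(|m|+|z|)\,d\nu_{a(s)}\,ds<\infty,$$
and explosion has probability zero. □

### 3.2 The Limit of a Sweep

By Lemma 1, $Ug=g\circ\gamma^{-1}$ defines an isometry from $L^2(\nu_{a(0)})$ onto $L^2(\nu_{a(1)})$.

**Theorem 2** *Assume (R), and take $a_j=a(s_j)$ with $0=s_1<\dots<s_p=1$. As the mesh tends to zero, $Sg\to UP_{a(0)}g$ for every $g\in L^2(f)$. If $g$ is a smooth function of the initial line with compact support in $O$, then*
$$\|Sg-Ug\|\le C\sum_j(s_{j+1}-s_j)^2, \tag{5}$$
*where $C$ does not depend on the grid.*

**Proof:** Expand $G_{s_j}$ about $s_{j+1}$. By (3) and (4),
$$\|P_{a_{j+1}}G_{s_j}-G_{s_{j+1}}\|\le C(s_{j+1}-s_j)^2. \tag{6}$$
The projections are contractions, so summing these errors gives (5). The functions in (5) are dense in $L^2(\nu_{a(0)})$, and $S=SP_{a(0)}$, which gives the first assertion. □

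To interpret this, run one stationary sweep from $\delta$ to $\delta'$. For any square integrable function $g$ of the initial line,
$$E\{g(\delta)-Ug(\delta')\}^2=2\|g\|^2-2\langle Sg,Ug\rangle\to0.$$
In the limit the final line is determined by the initial one, and only the position along it is random. By concatenation, Theorem 2 also holds for piecewise smooth paths whose corners belong to the grid.

Now take any $r$ independent columns, join their directions by a path, and return along the same path. The return undoes the rolling, so $U$ is the identity. With mesh of order $1/p$, (5) gives $\|S^kg-g\|\le Ck/p$ for a fixed nonzero $g$ of mean zero. Combining this with Theorem 1 yields the following.

**Corollary 1** *Under (R), any full rank parameterization can be enlarged, for all large $p$, to one with $p$ columns and $T\ge cp$. If $\|S_0\|<1$, every enlargement to $p$ columns has $T\le Cp$.*

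## 4 Gaussian Models and Models of Rank Two

Corollary 1 uses a special path. We next ask whether small angles between successive columns always force slow convergence. Let $\theta_j\in[0,\pi/2]$ be the angle between the lines spanned by $a_j$ and $a_{j+1}$, with $a_{p+1}=a_1$, and put
$$q=\sum_{j=1}^p\theta_j^2 .$$
Measuring angles in another fixed inner product changes $q$ by a bounded factor.

Call a sequence of parameterizations *asymptotically exact* if the distribution of $\delta$ after one sweep converges to $f$ in total variation, uniformly over bounded sets of starting points.

**Theorem 3** *If $f$ is Gaussian, every parameterization has $T\ge1/q$. If $r=2$ and (R) holds, every parameterization has $T\ge c/q$, where $c$ depends only on $f$. In either case, no sequence with $q\to0$ is asymptotically exact.*

**Proof:** Let $f=N(0,I)$ and $|a_j|=1$. As in Roberts and Sahu (1997), $k$ sweeps from $\delta$ produce the distribution $N\{B^k\delta,\ I-B^k(B^k)^T\}$, where
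$$B=(I-a_pa_p^T)\cdots(I-a_1a_1^T).$$
Also $S$ takes $v^T\delta$ to $(Bv)^T\delta$. If $v\perp a_j$, its projection orthogonal to $a_{j+1}$ has length at least $|v|\cos\theta_j$. So for $v\perp a_p$,
$$|B^kv|\ge|v|\prod_j\cos^k\theta_j\ge(1-kq/2)|v|.$$
This gives $T\ge1/q$. It also shows that the covariance after $k$ sweeps has $r-1$ eigenvalues no larger than $kq$. Hence the total variation distance from $f$ tends to one, from every starting point, when $kq\to0$.

For $r=2$, put $a=(\cos\alpha,\sin\alpha)^T$. Let $u(\alpha,\delta)$ be the posterior probability of the half-plane to the left of the line through $\delta$ with direction $a$. Under $f$ it is uniform on $(0,1)$, and
$$\partial_\alpha u=-\int t\,f(\delta+ta)\,dt,$$
which has conditional mean zero given the line. Thus $G_\alpha=\cos(2\pi u)$ satisfies (4), and by (R) it satisfies (3) uniformly in $\alpha$. It has mean zero and variance $1/2$, and is unchanged when $a$ is replaced by $-a$.

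Summing (6) around the cycle of columns gives $\|SG-G\|\le Cq$, where $G$ is the function belonging to $a_p$. Hence $\|S^kG-G\|\le Ckq$ and $T\ge c/q$. Moreover the lag one autocorrelation of $G$ tends to one as $q\to0$. Since $|G|\le1$, asymptotic exactness would force it to zero. □

## 5 Logistic Models of Higher Rank

### 5.1 Theoretical Results

Theorem 3 suggests that small $q$ rules out a nearly exact sweep in any smooth model. This fails for every logistic regression of higher rank.

**Theorem 4** *Consider a binary or binomial logistic regression of rank $r\ge3$ with proper embedded posterior $f$. Let $\epsilon>0$ and let $\Omega\subset\mathbb R^r$ be bounded. Any parameterization can be enlarged, by inserting redundant columns, so that $q\le\epsilon$ and one sweep from any $\delta\in\Omega$ has a distribution within total variation distance $\epsilon$ of $f$.*

Thus, for logistic regression with proper $f$ and $r\ge2$, an asymptotically exact sequence with $q\to0$ exists if and only if $r\ge3$. If $f$ is replaced by any fixed nondegenerate normal approximation, Theorem 3 and its proof show that, along the same sequence, the error after one sweep tends to one.

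We need some properties of $f$. Expand the data into binary responses, and let $v_i^T$ be the corresponding rows of $W$, with the sign reversed for failures. Then
$$f(\delta)\propto\prod_i\{1+\exp(-v_i^T\delta)\}^{-1}\asymp e^{-N(\delta)},\qquad N(\delta)=\sum_i\max(0,-v_i^T\delta), \tag{7}$$
where $\asymp$ means that the ratio lies between positive constants. Propriety forces $N(\delta)>0$ for $\delta\ne0$, so $\{N\le1\}$ is a bounded polytope.

Three facts follow from (7). First, $|\nabla f|\le Cf$. Second, $f$ extends holomorphically to small imaginary parts $y$, with $|f(\delta+iy)|\le Cf(\delta)$. Moments along lines of a fixed direction are therefore real analytic functions of the line. Third, the conditional density of $t$ on $\{z+ta\}$ is at most $Ce^{C|z|-c|t|}$, whence $|m|\le C(1+|z|)$. So (2) never explodes, and every rolling map is a diffeomorphism.

For a direction $e$, let $\mathcal G_e$ be the group of maps obtained by rolling around closed piecewise smooth paths based at $e$. This is the holonomy group of rolling. It acts on the $(r-1)$-dimensional space of lines parallel to $e$ and preserves $\nu_e$. Call a bounded function $h$ on this space *tame* if it has a weak gradient and, for every ball $\mathcal B$,
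$$\sup_{\gamma\in\mathcal G_e}\int_{\mathcal B}|\nabla(h\circ\gamma)|^2\,dz<\infty. \tag{8}$$
Rolling from $e$ to $e'$ is a diffeomorphism that conjugates $\mathcal G_e$ to $\mathcal G_{e'}$, so it carries tame functions to tame functions.

We show that tame functions are constant, and then that only a nonconstant tame function could obstruct Theorem 4. The first step needs an elementary case of the classical principle that only ellipsoids have planar silhouettes in every direction (Blaschke, 1916). The *silhouette* of a convex body $K$ in direction $e$ consists of the points of $K$ whose line parallel to $e$ misses the interior of $K$.

**Lemma 2** *Every bounded three-dimensional convex polytope $K$ has a nonplanar silhouette in some direction parallel to none of its facets.*

**Proof:** Take a facet $F$ and two adjacent edges $F\cap F_1$ and $F\cap F_2$. The outer normals $n,n_1,n_2$ of $F,F_1,F_2$ are linearly independent. Choose $e$, parallel to no facet, with $n_1^Te>0$, $n_2^Te>0$ and $n^Te<0$. We may take it so nearly parallel to $F$ that the projection of $F$ along $e$ has smaller area than that of $K$.

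Both edges lie in the silhouette. If the silhouette were planar it would therefore lie in $F$. But the projection of $K$ is the convex hull of the projection of its silhouette, a contradiction. □

**Lemma 3** *For the density (7) with $r\ge3$, every tame function is almost everywhere constant.*

**Proof:** Let $E$ be any three-dimensional subspace containing the direction of the lines. Rolling through directions in $E$ keeps each line within its translate of $E$. We may therefore roll the function to the direction $e\in E$ that Lemma 2 provides for $K=E\cap\{N\le1\}$. It suffices to show that the resulting tame function $h$ is constant on almost every translate of $E$, because $E$ is arbitrary.

*Step 1: two identities.* Use linear coordinates $\delta=(z,w,t)$ with $z\in\mathbb R^2$, in which $E=\{w=0\}$ and $e$ is the $t$ axis. The coordinate $w$ is absent if $r=3$. Lines with nearby directions in $E$ have the form $\{(z+tb,w,t):t\in\mathbb R\}$, with $b\in\mathbb R^2$. Integrating along such a line, put
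$$M=\int f\,dt,\quad m=\frac1M\int tf\,dt,\quad H=\int(t-m)^2f\,dt,\quad J=\int(t-m)^3f\,dt.$$

Rolling now reads $dz=-m\,db$, with $w$ fixed. Writing $\partial_i=\partial/\partial z_i$, it is generated by the vector fields $D_i=\partial/\partial b_i-m\,\partial_i$, $i=1,2$. These satisfy $D_if(z+tb,w,t)=(t-m)\partial_if$. Applying $D_i$ to the identity $\int(t-m)f\,dt=0$, and then to $H$, gives
$$M\,D_im=\int(t-m)^2\partial_if\,dt=\partial_iH, \tag{9}$$
$$D_iH=\int(t-m)^3\partial_if\,dt=\partial_iJ+3H\,\partial_im. \tag{10}$$
By (9), the commutator of the two fields is
$$Y=[D_1,D_2]=M^{-1}(\partial_2H\,\partial_1-\partial_1H\,\partial_2). \tag{11}$$
Its flow preserves $w$, $H$ and the measure $M\,dz\,dw$.

*Step 2: the tails.* Set $b=0$ and fix $w$; constants may depend on $w$. By (7), $f(z,w,t)\asymp\exp\{-N(z,0,t)\}$. The function $t\mapsto N(z,0,t)$ is convex and piecewise linear. Its slopes belong to a fixed finite set, which excludes zero because $e$ is parallel to no facet of $K$. It thus has a unique minimizer $t^*(z)$, with minimum $\bar N(z)$, and both are positively homogeneous in $z$. Consequently
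$$M\asymp H\asymp e^{-\bar N(z)},\qquad m=t^*(z)+O(1). \tag{12}$$
Since $|\nabla f|\le Cf$, (9) gives $|\partial_iH|\le CH$, so $|Y|\le C$.

By Sard's theorem, $e^{-R}$ is a regular value of $H$ for almost every $R$. For large such $R$, the level set lies in $\{|\bar N-R|\le C\}$ and separates the origin from infinity. One of its components is therefore a closed curve $\mathcal C_R$ around the origin. This curve is an orbit of $Y$. Its length tends to infinity with $R$, and so does its period.

*Step 3: $h$ is constant along the orbits of $Y$.* Let $\Phi_\tau$ be the flow of $Y$ at $b=0$. Rolling around a square of side $\sigma$ in the $b$ plane moves $z$ by $\sigma^2Y+O(\sigma^3)$, locally uniformly. Repeating this $k$ times with $\sigma^2=\tau/k$ gives maps $\gamma_k\in\mathcal G_e$ that converge pointwise to $\Phi_\tau$. All these maps preserve $\nu_e$, so approximation of $h$ by continuous functions shows that $h\circ\gamma_k\to h\circ\Phi_\tau$ in $L^2(\nu_e)$. Hence the bound (8) holds for $h\circ\Phi_\tau$, uniformly in $\tau>0$.

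For fixed $w$, almost every point lies on a regular closed level curve of $H$. Near such a curve take coordinates $(H,\phi)$, with $\phi$ defined modulo one, in which $\Phi_\tau$ adds $\tau\omega(H)$ to $\phi$. The frequency $\omega$ is analytic. If it were constant, the analytic map $\Phi_{1/\omega}$ would be the identity on an open set, hence on the whole plane. This is impossible because the periods of the $\mathcal C_R$ are unbounded. So $\omega'\ne0$ almost everywhere. Now
$$\partial_H(h\circ\Phi_\tau)=(\partial_Hh+\tau\,\omega'\,\partial_\phi h)\circ\Phi_\tau .$$
By Fatou's lemma, for almost every $w$ and every compact annulus of these coordinates, the left side is bounded in $L^2$ along some sequence of integers $\tau\to\infty$. Thus $\partial_\phi h=0$. With $d$ denoting the differential in $z$, we have
$$dh\wedge dH=0\quad\text{almost everywhere.} \tag{13}$$

*Step 4: varying the direction.* Steps 2 and 3 used only that the direction is parallel to no facet, so they apply for all small $b$. Let $\psi_\sigma$ be the map obtained by rolling from $b=0$ a distance $\sigma$ along the $b_i$ axis, and let $H_\sigma$ be $H$ in the new direction. Applying (13) to the tame function $h\circ\psi_\sigma^{-1}$ gives $dh\wedge d(H_\sigma\circ\psi_\sigma)=0$. Subtract (13), divide by $\sigma$ and let $\sigma\to0$ along a sequence. We obtain $dh\wedge d(D_iH)=0$ almost everywhere, for $i=1,2$.

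Suppose $dh\ne0$ on a set of positive measure. Then for some $w$, both forms $dH\wedge d(D_iH)$ vanish on a planar set of positive measure. They are analytic by (10), so they vanish on the whole plane. Near each $\mathcal C_R$ we can therefore write $D_iH=c_i(H)$ with $c_i$ smooth, and (10) becomes
$$dJ+3H\,dm=c_1(H)\,dz_1+c_2(H)\,dz_2 .$$
Taking the exterior derivative,
$$dH\wedge\{3\,dm-c_1'(H)\,dz_1-c_2'(H)\,dz_2\}=0 .$$
So $m$ is an affine function of $z$ along $\mathcal C_R$. That is, the centroids $(z,m)$, $z\in\mathcal C_R$, lie in a plane.

The silhouette of $K$ is $\{(z,t^*(z)):\bar N(z)=1\}$, and by the choice of $e$ it contains four noncoplanar points $x_1,\dots,x_4$. The curve $\mathcal C_R$ meets every ray from the origin. By (12), its centroids include points $Rx_l+O(1)$, $l=1,\dots,4$. For large $R$ these are not coplanar. This contradiction shows that $dh=0$. □

A *loop* will mean a list of columns, not necessarily spanning, that begins and ends with a fixed unit vector $e$. We define $S$ and $q$ for loops as before. When loops are concatenated, their values of $q$ add.

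**Lemma 4** *For the density (7) with $r\ge3$, let $g$ be a bounded function of the line parallel to $e$, with mean zero. For every $\epsilon>0$ there is a loop with $q\le\epsilon$ and $\|Sg\|\le\epsilon$.*

**Proof:** Suppose that every loop with $q\le\epsilon$ has $\|Sg\|>\epsilon$. Let $\xi_1,\dots,\xi_{r-1}$ be an orthonormal basis of $e^\perp$. For a large integer $k$, put $\theta^2=\epsilon/(4k)$ and
$$\Delta(h)=\sup_{\gamma\in\mathcal G_e}\ \max_i\ \big\{\|h\|^2-\|P_{e+\theta\xi_i}(h\circ\gamma)\|^2\big\}.$$

Starting from $g$, perform $k$ rounds. If the current function $h$ has $\Delta(h)=0$, leave it unchanged. Otherwise choose $\gamma$ and $i$ for which the expression in braces exceeds $\Delta(h)/2$. By Theorem 2, a loop with $q\le2\theta^2$ takes $h$ as close to $h\circ\gamma$ as we wish. Follow it by the loop $(e,e+\theta\xi_i,e)$, which also has $q\le2\theta^2$. In this way the round lowers the squared norm by at least $\Delta(h)/2$.

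The $k$ rounds together have $q\le\epsilon$, and they lower the squared norm by at most $\|g\|^2$. So one of the functions encountered, say $h_k$, satisfies
$$\Delta(h_k)\le2\|g\|^2/k=C\theta^2,\qquad\|h_k\|>\epsilon,\qquad|h_k|\le\sup|g|, \tag{14}$$
and has mean zero.

We pass to a limit by a compactness argument of the type in Bourgain, Brezis and Mironescu (2001). For $a=e+\theta\xi_i$ and a function $h$ of $z\in e^\perp$,
$$\|h\|^2-\|P_ah\|^2=\iiint\{h(z+t\theta\xi_i)-h(z+t'\theta\xi_i)\}^2\,\frac{f(z+ta)f(z+t'a)}{2\int f(z+sa)\,ds}\,dt\,dt'\,dz .$$
The weight is bounded below on compact sets, uniformly for $\theta\le1$. Hence (14) implies, for each ball $\mathcal B$ and each $i$,
$$\int_{\mathcal B}\int_{-1}^1\{h_k\circ\gamma(z+u\theta\xi_i)-h_k\circ\gamma(z)\}^2\,du\,dz\le C_{\mathcal B}\,\theta^2, \tag{15}$$
uniformly in $k$ and $\gamma$.

Convolve $h_k\circ\gamma$ in each coordinate with $\theta^{-1}\rho(\cdot/\theta)$, where $\rho$ is a smooth probability density supported in $[-1,1]$. By (15), applied on a larger ball, this changes the function by $O(\theta)$ in $L^2(\mathcal B)$. Since $\int\rho'=0$, (15) also bounds the gradient of the result in $L^2(\mathcal B)$, uniformly in $k$ and $\gamma$.

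Taking $\gamma$ to be the identity, Rellich's theorem gives a subsequence of the $h_k$ that converges in $L^2$ on every ball. By uniform boundedness it converges in $L^2(\nu_e)$, to a bounded $h$ with mean zero and $\|h\|\ge\epsilon$. For each $\gamma$ we then have $h_k\circ\gamma\to h\circ\gamma$, and the gradient bounds pass to the limit. So $h$ is tame and nonconstant, contradicting Lemma 3. □

**Proof of Theorem 4:** Let $e$ be the direction of the first given column. Begin with $e$ and $r-1$ nearby columns that together form a basis. Continue along a path that visits the given columns in order and returns to $e$. If the basis is close enough to $e$ and the path is divided finely enough, this loop has $q\le\epsilon/2$.

After the first $r$ updates, the chain started at $\delta$ has a density $\kappa(\delta,\delta')$ that is jointly continuous. By Scheffé's lemma, the functions $\kappa(\delta,\cdot)/f-1$, for $\delta$ in the closure of $\Omega$, form a compact set in $L^1(f)$. Every update is a contraction of $L^1(f)$, so the image of this set at the end of the loop is also compact. Cover it by balls of radius $\epsilon/2$ centred at bounded functions $g_1,\dots,g_k$ of the line parallel to $e$, each of mean zero.

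Append $k$ further loops, each with $q\le\epsilon/(2k)$. By Lemma 4, the $l$th can be chosen to reduce the norm of the current image of $g_l$ to at most $\epsilon/2$. Later loops cannot increase this norm. The complete list has $q\le\epsilon$, and from every $\delta\in\Omega$ its sweep produces a density within $L^1$ distance $\epsilon$ of $f$. □

### 5.2 An Example

Consider a seasonal regression with one coefficient for each of $p$ phases,
$$\eta_i=\sum_{j=1}^p\beta_j\cos(x_i-\pi j/p),\qquad x_i=2\pi i/n,\quad i=1,\dots,n,\quad n\ge3 .$$
For every $p\ge2$ this is the same model of rank two, with $a_j$ proportional to $\{\cos(\pi j/p),\sin(\pi j/p)\}^T$.

With Gaussian errors the embedded posterior is spherical, and we recover the planar configuration of Recht and Ré (2012). Here $q=\pi^2/p$, and the rate of convergence, the spectral radius of $B$, is $\cos^p(\pi/p)$. For even $p$, constraining all but two orthogonal columns gives independent draws. Table 1 shows the cost of omitting the constraints.

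| $p$ | 2 | 4 | 6 | 12 | 24 | 52 | 100 |
|---|---|---|---|---|---|---|---|
| Rate | 0 | 0.250 | 0.422 | 0.660 | 0.814 | 0.909 | 0.952 |

Table 1: Rate of convergence of the embedded chain in the Gaussian seasonal model.

With binary responses, a logit link and a proper embedded posterior, Theorem 3 again gives $T\ge cp$. It also shows that no other choice of closely spaced phases with $q\to0$ can give asymptotically exact sweeps. Now add an intercept, so that the rank is three, and suppose the embedded posterior remains proper. The Gaussian model still has no asymptotically exact sequence of parameterizations with $q\to0$. By Theorem 4, the logistic model has one.

## 6 Summary

For flat-prior Gibbs sampling with a proper embedded posterior, redundancy can reduce the contraction $1-\|S\|^2$ of a sweep by the factor $p-r+1$ and by no more. Under (R), finely graded columns turn a sweep into a deterministic rolling of lines. Small angles between successive columns then force slow convergence in Gaussian models and in rank two. In every logistic regression of higher rank they are compatible with a nearly exact draw in a single sweep. Conclusions about heavily over-parameterized samplers therefore cannot always be transferred from the normal approximation.

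Theorem 4 is an existence result. Its columns depend on the data, their number is not bounded by the proof, and its accuracy is uniform only over bounded sets of starting points. The proof relies on the polyhedral tails in (7), and we have not settled the corresponding question for probit or Poisson models.
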